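\documentclass{article}
\usepackage{amsmath,amsopn,amssymb}
\allowdisplaybreaks

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\seps}{\operatorname{sep}_{\mathrm{s}}}
\newcommand{\sepa}{\operatorname{sep}_{\mathrm{a}}}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{A note on squaring the $\top$-Stein matrix equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The real matrix equation $X=AX^\top B+C$ is often solved by substituting it into itself, which gives a standard Stein equation. This step preserves unique solvability unless $-1$ is an eigenvalue of $AB^\top$. We ask whether it also preserves conditioning when $\|A\|_2\|B\|_2$ and $\|(I+AB^\top)^{-1}\|_2$ are bounded. Under this assumption, the first part of the paper shows that the norm of the inverse operator is at most squared, up to a constant independent of the order $n$. The second part shows that it grows by only a bounded factor if and only if $n\le4$. The last part shows that no exponent smaller than $2$ is valid for all $n$. The same results describe how far the separation of a Lyapunov operator can fall below its separation on symmetric matrices. In particular, the near-optimality of symmetric matrices suggested by the examples of Byers and Nash holds exactly for $n\le 4$.
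\end{abstract}

\section{Introduction}
We consider the $\top$-Stein matrix equation
\begin{equation}\label{TS}
X=AX^\top B+C,
\end{equation}
with given $A,B,C\in\R^{n\times n}$. Put $\cL(X)=AX^\top B$, so that Eq.~\eqref{TS} reads $(\cI-\cL)(X)=C$. Applying $\cI+\cL$ to both sides removes the transpose and gives the standard Stein equation
\begin{equation}\label{St}
X=AB^\top XA^\top B+AC^\top B+C,
\end{equation}
whose operator is $\cI-\cL^2$. This reduction was studied by Zhou, Lam and Duan~\cite{ZLD}, and it is the basis of the Smith-type methods discussed by Chiang~\cite{Chiang}. A related reduction of the $\top$-Sylvester equation is given in~\cite{OSMZ}.

Its effect on solvability is known. Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $T=AB^\top$. By~\cite[Lemma~2.2]{Chiang} (see also~\cite{LC}), the eigenvalues of $\cL$ are the numbers $\lambda_i$ and $\pm\sqrt{\lambda_i\lambda_j}$, $i<j$. Apart from the $\lambda_i$, the spectrum of $\cL$ is thus symmetric about the origin. Hence a uniquely solvable equation~\eqref{TS} yields a uniquely solvable equation~\eqref{St} if and only if $-1\notin\sigma(T)$.

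In this note we ask whether the eigenvalue $-1$ is also the only way in which the reduction can harm the conditioning. Define
\[
\tau_1=\|(\cI-\cL)^{-1}\|,\qquad \tau_2=\|(\cI-\cL^2)^{-1}\|,
\]
where norms of operators on matrices are induced by the Frobenius norm. These are the best constants by which the residuals of~\eqref{TS} and~\eqref{St} bound the error of an approximate solution. We assume that~\eqref{TS} is uniquely solvable and that $-1\notin\sigma(T)$, and we set
\[
\beta=\max\{1,\ \|A\|_2\|B\|_2,\ \|(I+T)^{-1}\|_2\}.
\]
Clearly $\tau_1\le(1+\beta)\tau_2$. The question is how large $\tau_2$ can be when $\beta$ is bounded.

\begin{Remark}
For $n=1$ we have $\tau_2=\tau_1/|1+T|$, so a bound on $(I+T)^{-1}$ is needed. The symmetry of the spectrum suggests that nothing else is needed, that is, $\tau_2\le c(\beta)\tau_1$ in general. We shall see that this is false.
\end{Remark}

The answer has three parts. First, an exact relation between the inverses of $\cI+\cL$ and $\cI-\cL$ gives
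\[
\tau_2\le3\beta\tau_1(\beta+\tau_1)
\]
for every $n$ (Theorem~\ref{upper}).

Second, the linear bound $\tau_2\le c(\beta)\tau_1$ holds for $n\le4$ and fails for every $n\ge5$. It fails even when $B=I$ and $\|A-I\|_2\le1/2$ (Theorems~\ref{four} and~\ref{five}).

Finally, the exponent $2$ is the best one that is valid for all $n$. For each $\theta<2$ there are an order $n$ and a family of equations of that order, again with $B=I$ and $\|A-I\|_2\le1/2$, such that $\tau_1\to\infty$ and $\tau_2\ge\tau_1^\theta$ (Theorem~\ref{sharp}).

The closest earlier work concerns the Lyapunov operator $X\mapsto HX+XH^\top$. Let $\seps(H)$ and $\sepa(H)$ be its smallest singular values on the symmetric and on the skew-symmetric matrices. The usual separation is the smaller of the two. Byers and Nash~\cite{BN} proved that $\seps(H)\le\sepa(H)$ if $n=2$, if $H$ is normal, or if the real parts of the eigenvalues of $H$ have one sign. They showed that this inequality can fail, but their examples suggested that symmetric matrices remain nearly optimal. Later work~\cite{CT,KV} treats the corresponding question for the largest singular value. We show that the comparison of $\tau_1$ with $\tau_2$ amounts to the comparison of $\seps$ with $\sepa$. The ratio $\seps/\sepa$ turns out to be bounded exactly for $n\le4$. In general $\seps(H)^2\le4\|H\|_2\sepa(H)$, and this exponent is sharp. We know of no earlier example in which the ratio is unbounded.

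Section~2 proves the upper bound, and Section~3 relates Eq.~\eqref{TS} to the Lyapunov operator. Equations of small order are treated in Section~4 and the sharpness of the exponent in Section~5. Section~6 concludes the paper.

\section{An upper bound for the Stein equation~\eqref{St}}
We use the Cayley transform
\begin{equation}\label{cayley}
H=(I+T)^{-1}(I-T).
\end{equation}
Let $\mathcal{T}$ and $\mathcal{H}$ denote left multiplication by $T$ and by $H$, and let $\mathcal{S}$ denote right multiplication by $A^\top B$. The following lemma is an operator form of the symmetry of $\sigma(\cL)$.

\begin{Lemma}\label{ident}
Let Eq.~\eqref{TS} be uniquely solvable and let $-1\notin\sigma(T)$. Then
\begin{enumerate}
\item $I-T$ is nonsingular and $\|(I-T)^{-1}\|_2\le\tau_1$;
\item $\cI+\cL$ is invertible and
\[
(\cI+\cL)^{-1}=\mathcal{H}^{-1}(\cI-\cL)^{-1}\mathcal{H}-2(\cI-\mathcal{T})^{-1}\cL(\cI+\mathcal{T})^{-1}.
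\]
\end{enumerate}
\end{Lemma}
\textbf{Proof}.
Part~1 is trivial for $B=0$. Otherwise the vectors $v$ with $B^\top v\ne0$ are dense. For such $v$, the identity $(\cI-\cL)(vv^\top B)=(I-T)vv^\top B$ gives $\|v\|_2\le\tau_1\|(I-T)v\|_2$, and part~1 follows.

For part~2, direct substitution shows that
\[
\mathcal{T}\cL=\cL\mathcal{S},\qquad \mathcal{S}\cL=\cL\mathcal{T},\qquad \cL^2=\mathcal{T}\mathcal{S}=\mathcal{S}\mathcal{T}.
\]
Since $\sigma(A^\top B)=\sigma(T)$, the operators $\mathcal{K}=(\cI+\mathcal{S})^{-1}(\cI-\mathcal{S})$ and $\mathcal{N}=(\cI+\mathcal{T})^{-1}(\cI+\mathcal{S})^{-1}$ exist. They satisfy $\mathcal{H}\cL=\cL\mathcal{K}$, $\mathcal{N}\cL=\cL\mathcal{N}$ and $\mathcal{H}+\mathcal{K}=2(\cI-\cL^2)\mathcal{N}$. Therefore
\[
\mathcal{H}(\cI+\cL)-(\cI-\cL)\mathcal{H}=\cL(\mathcal{K}+\mathcal{H})=2(\cI-\cL)\mathcal{N}\cL(\cI+\cL),
\]
that is,
\[
\bigl[(\cI-\cL)^{-1}\mathcal{H}-2\mathcal{N}\cL\bigr](\cI+\cL)=\mathcal{H}.
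\]
By part~1, $\mathcal{H}$ is invertible. It remains to note that $\mathcal{H}^{-1}\mathcal{N}\cL=(\cI-\mathcal{T})^{-1}\cL(\cI+\mathcal{T})^{-1}$.
\eop

\begin{Theorem}\label{upper}
Let Eq.~\eqref{TS} be uniquely solvable and let $-1\notin\sigma(T)$. Then
\[
\tau_2\le\Bigl(\frac{1+\|H\|_2\|H^{-1}\|_2}{2}+\beta^2\Bigr)\tau_1\le3\beta\tau_1(\beta+\tau_1).
\]
\end{Theorem}
\textbf{Proof}.
Lemma~\ref{ident} gives $\|(\cI+\cL)^{-1}\|\le(\|H\|_2\|H^{-1}\|_2+2\beta^2)\tau_1$. The first inequality now follows from
\begin{equation}\label{pf}
2(\cI-\cL^2)^{-1}=(\cI-\cL)^{-1}+(\cI+\cL)^{-1}.
\end{equation}
For the second, write $H=2(I+T)^{-1}-I$ and $H^{-1}=2(I-T)^{-1}-I$. Then $\|H\|_2\|H^{-1}\|_2\le(1+2\beta)(1+2\tau_1)$.
\eop

\section{The connection between the Lyapunov operator and Eq.~\eqref{TS}}
From now on $n\ge2$. For $H\in\R^{n\times n}$ let $\mathcal{M}_H(X)=HX+XH^\top$. This operator preserves the orthogonal splitting of $\R^{n\times n}$ into symmetric and skew-symmetric matrices, and
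\[
\seps(H)=\min_{X=X^\top\ne0}\frac{\|\mathcal{M}_H(X)\|_F}{\|X\|_F},\qquad
\sepa(H)=\min_{X=-X^\top\ne0}\frac{\|\mathcal{M}_H(X)\|_F}{\|X\|_F}.
\]
We write $p\asymp q$ if each of $p$ and $q$ is at most the other times a constant that depends only on an upper bound for $\beta$. The inverse of a singular operator is given the norm $\infty$.

\begin{Lemma}\label{reduce}
Let $-1\notin\sigma(T)$ and let $H$ be given by~\eqref{cayley}. Then
\[
1+\|(\cI-\cL)^{-1}\|\asymp1+\frac1{\seps(H)},\qquad
1+\|(\cI+\cL)^{-1}\|\asymp1+\frac1{\sepa(H)}.
\]
\end{Lemma}
\textbf{Proof}.
Write $\cL=\mathcal{B}\mathcal{A}$, where $\mathcal{A}(X)=AX^\top$ and $\mathcal{B}(Y)=YB$. Put $\cL_0=\mathcal{A}\mathcal{B}$, so that $\cL_0(Y)=TY^\top$. We have $(\cI\mp\cL)^{-1}=\cI\pm\mathcal{B}(\cI\mp\cL_0)^{-1}\mathcal{A}$, and likewise with $\mathcal{A}$ and $\mathcal{B}$ exchanged. Hence we may replace $\cL$ by $\cL_0$.

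If $Y_s$ and $Y_a$ are the symmetric and skew-symmetric parts of $Y$, then
\[
(\cI-\cL_0)(Y)=(I+T)(HY_s+Y_a),\qquad(\cI+\cL_0)(Y)=(I+T)(Y_s+HY_a).
\]
The factor $I+T$ and its inverse have norm at most $1+\beta$. The map $Y\mapsto HY_s+Y_a$ is block triangular with respect to the splitting. Its diagonal blocks are $\frac12\mathcal{M}_H$ on the symmetric matrices and the identity on the skew-symmetric matrices. Its off-diagonal block has norm at most $\|H\|_2\le1+2\beta$. So the norm of its inverse lies between $2/\seps(H)$ and $1+(4+4\beta)/\seps(H)$. The map $Y\mapsto Y_s+HY_a$ is treated in the same way.
\eop

Examples for the Lyapunov operator can therefore be carried over to Eq.~\eqref{TS}.

\begin{Corollary}\label{transfer}
Let $q>p>0$, and let $H_t\in\R^{n\times n}$ be a bounded family with
\[
1/\seps(H_t)=O(t^p),\qquad\sepa(H_t)=O(t^{-q})\qquad(t\to\infty).
\]
Then there are uniquely solvable equations~\eqref{TS} of order $n$, with $B=I$ and $\|A-I\|_2\le1/2$, along which $\tau_1\to\infty$ and $\tau_2\ge c\,\tau_1^{q/p}$ for some $c>0$.
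\end{Corollary}
\textbf{Proof}.
After multiplication by a constant, $\|H_t\|_2\le1/5$. Take $B=I$ and $A=(I+H_t)^{-1}(I-H_t)$. Then $\|A-I\|_2\le1/2$, $\beta\le3/2$, and~\eqref{cayley} returns $H_t$. By Lemma~\ref{reduce}, $\tau_1=O(t^p)$, while $\tau_2\ge\|(\cI+\cL)^{-1}\|/(1+\beta)$ is at least a positive multiple of $t^q$ for large $t$. Theorem~\ref{upper} then forces $\tau_1\to\infty$.
\eop

The counterpart of Theorem~\ref{upper} has a short direct proof.

\begin{Theorem}\label{lyap}
Every $H\in\R^{n\times n}$ satisfies $\seps(H)^2\le4\|H\|_2\sepa(H)$.
\end{Theorem}
\textbf{Proof}.
We may assume that $s=\seps(H)>0$. Testing with $X=vv^\top$ gives $s\le2\sigma_{\min}(H)\le 2\|H\|_2$. Let $K$ be skew-symmetric with $\|K\|_F=1$, and put $E=\mathcal{M}_H(K)$. The matrix $Y=HK-KH^\top=2HK-E$ is symmetric, and $\mathcal{M}_H(Y)=HE-EH^\top$. Hence
\[
\frac s2\le\|HK\|_F\le\frac{\|Y\|_F+\|E\|_F}2\le\Bigl(\frac{\|H\|_2}s+\frac12\Bigr)\|E\|_F\le\frac{2\|H\|_2}s\|E\|_F.
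\]
Now minimize over $K$.
\eop

\begin{Remark}
If the spectral radius of $T$ is less than $1$, as the Smith iteration requires, then $\sigma(H)$ lies in the right half-plane and $\seps(H)\le\sepa(H)$ by~\cite{BN}. In this case Lemma~\ref{reduce} and~\eqref{pf} give $\tau_2\le c(\beta)\tau_1$ for all $n$.
\end{Remark}

\section{Matrix equations of small order}
Let $\cP$ be the Kronecker permutation matrix, $\cP(u\otimes v)=v\otimes u$. The threshold $n=5$ comes from the following fact about commuting matrices.

\begin{Lemma}\label{dim5}
Let $\mathcal{V}$ be a linear space of commuting complex $n\times n$ matrices that contains $I$. If some nonzero $Z\in\mathcal{V}\otimes\mathcal{V}$ satisfies $\cP Z=Z\cP=-Z$, then $\dim\mathcal{V}\ge5$.
\end{Lemma}
\textbf{Proof}.
Since $\cP Z\cP=Z$, the tensor $Z$ is symmetric. So $Z=\sum_{i=1}^rF_i\otimes F_i$ with linearly independent $F_i\in\mathcal{V}$. We show that $r\ge4$ and that $I$ is not in the span of the $F_i$.

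Consider the bilinear map $b(u,v)=(v^\top F_iu)_{i=1}^r$. Its values span $\C^r$, and $b^\top b=0$ because $Z(u\otimes u)=0$. Suppose that $r\le3$. Then a subspace of $\C^r$ on which $y^\top y$ vanishes has dimension at most $1$. Hence $b$ takes its values in a line whenever one argument is fixed. Choose $u_0,v_0$ with $b(u_0,v_0)\ne0$. If $b(u_0,v)\ne0$, then $b(u,v)$ is a multiple of $b(u_0,v)$, and so of $b(u_0,v_0)$. By continuity all values of $b$ lie in one line. Thus $r=1$ and $b^2=0$, a contradiction.

Next, number the factors of $(\C^n)^{\otimes(n+1)}$ from $0$ to $n$, and let $Z_j$ act as $Z$ on the factors $0$ and $j$. The $Z_j$ commute. Therefore each transposition $(0\ j)$ acts as $-1$ on the range of $Z_1\cdots Z_n$. These transpositions generate the symmetric group, and the only alternating tensor of order $n+1$ on $\C^n$ is zero. Hence $Z_1\cdots Z_n=0$. Applying a linear functional $\varphi$ on matrices to the factors $1,\ldots,n$ gives $\bigl(\sum_i\varphi(F_i)F_i\bigr)^n=0$. So every matrix in the span of the $F_i$ is nilpotent.
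\eop

\begin{Theorem}\label{four}
There is a constant $c$ such that $\seps(H)\le c\,\sepa(H)$ for every real matrix $H$ of order $2$, $3$ or $4$. Consequently, $\tau_2\le c(\beta)\tau_1$ for every uniquely solvable equation~\eqref{TS} with $n\le4$ and $-1\notin\sigma(T)$.
\end{Theorem}
\textbf{Proof}.
Suppose that $\seps(H_k)>k\sepa(H_k)$ for a sequence of matrices of a fixed order $n\le4$. By Theorem~\ref{lyap}, $\sepa(H_k)>0$. Let $\mathcal{V}_k$ be the algebra of complex polynomials in $H_k$, whose dimension is at most $n$. The matrix $Z_k=(H_k\otimes I+I\otimes H_k)^{-1}$ lies in $\mathcal{V}_k\otimes\mathcal{V}_k$ and commutes with $\cP$. Moreover,
\[
\|Z_k\|_2=1/\sepa(H_k),\qquad\|Z_k(I+\cP)\|_2=2/\seps(H_k).
\]
Pass to a subsequence along which $\dim\mathcal{V}_k$ is constant, orthonormal bases of the $\mathcal{V}_k$ converge, and $Z_k/\|Z_k\|_2$ converges. The limits $\mathcal{V}$ and $Z$ satisfy the hypotheses of Lemma~\ref{dim5}. This contradicts $\dim\mathcal{V}\le4$.

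The second assertion follows from Lemma~\ref{reduce}, Eq.~\eqref{pf} and $\tau_1\ge1/(1+\beta)$.
\eop

\begin{Theorem}\label{five}
For every $n\ge5$ there is a bounded family $H_t\in\R^{n\times n}$ with $1/\seps(H_t)=O(t^6)$ and $\sepa(H_t)=O(t^{-7})$. Consequently, there are uniquely solvable equations~\eqref{TS} of order $n$, with $B=I$ and $\|A-I\|_2\le1/2$, along which $\tau_1\to\infty$ and $\tau_2\ge c\,\tau_1^{7/6}$ for some $c>0$.
\end{Theorem}
\textbf{Proof}.
Let $n=5$ and $t\ge2$. Put $G=\operatorname{diag}(1,\,-1+t^{-1},\,2,\,-2-t^{-1},\,3)$ and
\[
U^\top=\begin{bmatrix}1&0&0&1&-1\\0&1&1&0&-1\end{bmatrix},\qquad
V^\top=\begin{bmatrix}1&0&1&0&1\\0&1&0&1&1\end{bmatrix}.
\]
The operator $\cZ=\mathcal{M}_G^{-1}$ multiplies the entries $(1,2)$ and $(2,1)$ by $t$, the entries $(3,4)$ and $(4,3)$ by $-t$, and all other entries by bounded numbers. For $E\in\R^{2\times2}$ it follows that
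\begin{equation}\label{cancel}
V^\top\cZ(UEU^\top)V=t(E-E^\top)+O(\|E\|_F).
\end{equation}
Note that $V^\top U=0$. Let $D$ be the symmetric matrix that acts as $t$ on the range of $U$, as $t^{-1}$ on the range of $V$, and as $1$ on the orthogonal complement of both. Then $H_t=t^{-2}D^{-1}GD$ is bounded, and
\[
\mathcal{M}_{H_t}^{-1}(Y)=t^2D^{-1}\cZ(DYD)D^{-1}.
\]
Split the argument and the value into blocks according to the three eigenspaces of $D$. The factors $D^{\pm1}$ multiply the map from the $(U,U)$ block to the $(V,V)$ block by $t^4$. They multiply every other map between blocks by at most $t^3$. Since $\|\cZ\|=O(t)$, these other maps contribute $O(t^6)$ to $\mathcal{M}_{H_t}^{-1}$. By~\eqref{cancel}, the first map contributes $O(t^6)$ on symmetric matrices and has exact order $t^7$ on skew-symmetric matrices.

For $n>5$, use $H_t\oplus\gamma I_{n-5}$ with $\gamma=1+\sup_t\|H_t\|_2$. The new diagonal blocks of the Lyapunov operator have inverses of norm at most $1$. The last assertion follows from Corollary~\ref{transfer}.
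\eop

\section{Sharpness of the exponent}
The example above rests on a single cancellation on symmetric matrices, namely~\eqref{cancel}. To approach the exponent $2$ we need many such cancellations at once. Each of them is a condition on certain moments of the spectral projectors of $H$. We first prove that these moments can be prescribed freely, subject only to their formal identities. We then give a formal choice of moments with all the required cancellations, and finally apply a diagonal scaling.

\subsection{Prescribing moments}
A \emph{forest function of order $k$} is a rational function
\[
F(x_1,\ldots,x_k)=\frac{g(x_1,\ldots,x_k)}{\prod_{\{i,j\}\in E}(x_i+x_j)},
\]
where $g$ is a real polynomial and $E$ is the edge set of a forest on $\{1,\ldots,k\}$. The elements of $\mathcal{C}=\{1,2\}^2$ are called \emph{colours}. A \emph{moment system} $m$ assigns to each $k\ge1$ and each $c\in\mathcal{C}^k$ a real linear functional $m_c$ on the span of the forest functions of order $k$. It must obey two rules:
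\begin{itemize}
\item[a.] $m_c(F)$ is unchanged when the colours and the variables are permuted in the same way;
\item[b.] $m_{(c,c')}\bigl(F(x)F'(x')\bigr)=m_c(F)\,m_{c'}(F')$ for forest functions $F,F'$ in disjoint sets of variables.
\end{itemize}

A \emph{weight} is a function $\nu:\Lambda\times\mathcal{C}\to\C$ with $\nu(\bar\lambda,c)=\overline{\nu(\lambda,c)}$. Here $\Lambda\subset\C\setminus\R$ is finite and closed under conjugation, and $\lambda+\mu\ne0$ for all $\lambda,\mu\in\Lambda$. Every weight defines a moment system
\[
m^\nu_c(F)=\sum_{x\in\Lambda^k}F(x)\prod_{i=1}^k\nu(x_i,c_i).
\]

\begin{Lemma}\label{realize}
Let $m$ be a moment system and let $d\ge1$. There is a weight $\nu$ such that $m^\nu$ and $m$ agree on all forest functions of order at most $d$ whose numerator has degree at most $d$.
\end{Lemma}
\textbf{Proof}.
Let $\mathcal{F}_k$ be the span of the forest functions of order $k$ with numerator of degree at most $d$. Let $\mathcal{F}_k^0$ be the span of those whose forest is disconnected.

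\emph{Step 1: coordinates.}
For a tuple $F=(F_c)_{c\in\mathcal{C}^k}$ with entries in $\mathcal{F}_k$, put $m(F)=\sum_cm_c(F_c)$. Regard $F$ as a function of the $k$ points $(x_i,c_i)$. By rule~a, it suffices to consider tuples that are symmetric functions of these points. In the finite-dimensional space of such tuples, choose a complement $\mathcal{G}_k$ of the subspace of tuples with all entries in $\mathcal{F}^0_k$. By rule~b, the values of a moment system on $\mathcal{F}^0_k$ are determined by its values on $\mathcal{F}_1,\ldots,\mathcal{F}_{k-1}$. Hence, by induction, two moment systems that agree on $\mathcal{G}_1,\ldots,\mathcal{G}_d$ agree on $\mathcal{F}_1,\ldots,\mathcal{F}_d$. Let $\Phi_k(\nu)\in\mathcal{G}_k^*$ be the restriction of $m^\nu$ to $\mathcal{G}_k$. It is enough to show that $\Phi=(\Phi_1,\ldots,\Phi_d)$ is onto $\mathcal{G}_1^*\times\cdots\times\mathcal{G}_d^*$.

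\emph{Step 2: leading parts.}
Let $F\in\mathcal{F}_k$ and $s\in\{\pm1\}^k$. For $\zeta\ne0$, and for $\xi\in\C^k$ with all sums $\xi_i+\xi_j$ nonzero, put
\[
F^s(\zeta,\xi)=\lim_{\varepsilon\to0}\varepsilon^{k-1}F(\zeta s+\varepsilon\xi).
\]
This limit is polynomial in $\zeta$ and rational in $\xi$. A forest function contributes to it only if its forest is a tree with $s_i=-s_j$ on every edge. We claim that
\begin{equation}\label{lead}
F^s=0\ \text{ for all }s\quad\Longrightarrow\quad F\in\mathcal{F}_k^0.
\end{equation}
This is an elementary case of partial fractions for hyperplane arrangements; compare~\cite{BV}. A tree $E$ has a unique sign vector $s$ with $s_1=1$ that alternates along the edges. The forms $x_i+x_j$, $\{i,j\}\in E$, span all linear forms that vanish at $s$. So $g(x)-g(x_1s)$ is a combination of these forms with polynomial coefficients of degree less than $d$. Therefore
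\[
F\equiv\sum_{s:\,s_1=1}\ \sum_{l=0}^dx_1^lR_{s,l}(x)\pmod{\mathcal{F}_k^0},
\]
where $R_{s,l}$ is a linear combination of the functions $\prod_E(x_i+x_j)^{-1}$ for trees $E$ with sign vector $s$. Then $F^s(\zeta,\xi)=\sum_l\zeta^lR_{s,l}(\xi)$ for $s_1=1$, which proves~\eqref{lead}.

\emph{Step 3: clusters.}
A \emph{cluster of order $k$} consists of a centre $\zeta$ with $\zeta^2\notin\R$, data $s$ and $\xi$ as in Step~2, colours $c\in\mathcal{C}^k$, and amplitudes $\omega\in\C^k$. For small $\varepsilon>0$ it puts the mass $\varepsilon^{1-1/k}\omega_i$ at $(s_i\zeta+\varepsilon\xi_i,c_i)$ for each $i$, and the conjugate masses at the conjugate points. Add finitely many clusters of order $k$ to a given weight on $\Lambda$. Assume that all the numbers $\pm\zeta,\pm\bar\zeta$ are distinct and lie outside $\Lambda\cup(-\Lambda)$. The result is a weight when $\varepsilon$ is small.

Consider a term in the moment of a forest function of order at most $k$, and suppose that $j\ge1$ of its variables are at new points. Their masses contribute $O(\varepsilon^{j-j/k})$. At most $j-1$ factors of the denominator have size $\varepsilon$, and the others stay away from zero. So the term is $O(\varepsilon^{1-j/k})$. It tends to zero unless $j=k$ and all variables lie near $\pm\zeta$, or all lie near $\pm\bar\zeta$, for a single centre $\zeta$.

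Thus, as $\varepsilon\to0$, the changes in $\Phi_1,\ldots,\Phi_{k-1}$ tend to zero. The change in $\Phi_k$ tends to the sum, over the clusters, of the functionals
\[
\varphi(F)=2\operatorname{Re}\sum_{i_1,\ldots,i_k=1}^k\omega_{i_1}\cdots\omega_{i_k}\,
F_{(c_{i_1},\ldots,c_{i_k})}^{(s_{i_1},\ldots,s_{i_k})}(\zeta,\xi_{i_1},\ldots,\xi_{i_k}).
\]
The convergence is uniform for bounded amplitudes and bounded weights on $\Lambda$.

The last sum is a homogeneous polynomial in $\omega$. Since $F$ is symmetric, its coefficient of $\omega_1\cdots\omega_k$ is $k!\,F_c^s(\zeta,\xi)$. By~\eqref{lead}, every nonzero $F\in\mathcal{G}_k$ therefore has $\varphi(F)\ne0$ for some cluster, whose centre can be taken outside any given finite set. Choosing clusters one at a time, we obtain clusters as above whose functionals form a basis of $\mathcal{G}_k^*$.

To multiply a functional $\varphi$ by a real number $y$, multiply $\omega$ by $|y|^{1/k}$ if $y\ge0$ and by $e^{\pi\mathrm{i}/k}|y|^{1/k}$ if $y<0$. So every element of $\mathcal{G}_k^*$ is a limiting change of $\Phi_k$, with amplitudes that depend continuously on that element.

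\emph{Step 4: exact values.}
Fix norms on the spaces $\mathcal{G}_k^*$, and use their sum on the product. Let $\mathbb{B}$ be the closed unit ball around a given target $z^*$. Starting from $\nu_0=0$, we construct weights $\nu_k(z)$, $z\in\mathbb{B}$, that are continuous in $z$, are defined on a set independent of $z$, and satisfy
\[
\max_{z\in\mathbb{B}}\|\Phi_j(\nu_k(z))-z_j\|<1/d\qquad(1\le j\le k).
\]
Given $\nu_{k-1}$, add clusters of order $k$ whose limiting change of $\Phi_k$ is $z_k-\Phi_k(\nu_{k-1}(z))$. By Step~3 and compactness, one small $\varepsilon$ works for all $z\in\mathbb{B}$.

Now $z\mapsto z^*+z-\Phi(\nu_d(z))$ maps $\mathbb{B}$ continuously into itself. By Brouwer's theorem it has a fixed point $z$, and then $\Phi(\nu_d(z))=z^*$.
\eop

\subsection{Cancellation on symmetric matrices}
Let $H$ be a real matrix for which $\cZ=\mathcal{M}_H^{-1}$ exists, and put $\cZ^*=\mathcal{M}_{H^\top}^{-1}$. Define
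\[
\Gamma(w_1,w_2;w_3,w_4)=w_3^\top\cZ(w_1w_2^\top+w_2w_1^\top)w_4=w_1^\top\cZ^*(w_3w_4^\top+w_4w_3^\top)w_2.
\]
This form is symmetric in $w_1,w_2$ and in $w_3,w_4$. Given real vectors $u_1,u_2,v_1,v_2$, we define \emph{right words} and \emph{left words} recursively.
\begin{itemize}
\item The vectors $u_1,u_2$ are right words of length $1$, and $v_1,v_2$ are left words of length $1$.
\item If $w$ is a right word, so is $Hw$. If $w$ is a left word, so is $H^\top w$. In both cases the length increases by $1$.
\item If $w_1,w_2$ are right words and $w_3$ is a left word, then $\cZ(w_1w_2^\top+w_2w_1^\top)w_3$ is a right word. The same rule with left and right exchanged, and with $\cZ^*$ for $\cZ$, gives left words. In both cases the three lengths are added.
\end{itemize}
Let $\cU_k$ and $\cU'_k$ be the spans of the right and of the left words of length at most $k$.

\begin{Lemma}\label{words}
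For every $r\ge1$ there are a real matrix $H$ with $\mathcal{M}_H$ invertible and real vectors $u_1,u_2,v_1,v_2$ such that
\[
\cU_r\perp\cU'_r\qquad\text{and}\qquad v_1^\top\cZ(u_1u_2^\top)v_2=1.
\]
\end{Lemma}
\textbf{Proof}.
\emph{Step 1: from weights to matrices.}
Given a weight $\nu$, consider the real vector space of tuples $(y_\lambda)$ with $y_\lambda\in\C^2$, indexed by the $\lambda\in\Lambda$ with $\operatorname{Im}\lambda>0$. Identify it with $\R^n$. Let $H$ multiply $y_\lambda$ by $\lambda$, let every component of $u_b$ be the $b$-th unit vector of $\C^2$, and let
\[
v_a^\top y=2\operatorname{Re}\sum_{\lambda,b}\nu(\lambda,(a,b))\,y_{\lambda,b}.
\]
Then $H$ is real and diagonalizable with spectrum $\Lambda$. Its spectral projectors satisfy $v_a^\top P_\lambda u_b=\nu(\lambda,(a,b))$. Moreover, $\cZ(Y)=\sum_{\lambda,\mu}P_\lambda YP_\mu^\top/(\lambda+\mu)$, so that
\begin{equation}\label{gamma}
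\Gamma(w_1,w_2;w_3,w_4)=\sum_{\lambda,\mu}\frac{(w_3^\top P_\lambda w_1)(w_4^\top P_\mu w_2)+(w_4^\top P_\lambda w_1)(w_3^\top P_\mu w_2)}{\lambda+\mu}.
\end{equation}

\emph{Step 2: inner products of words are moments.}
Let $w$ be a right word and $w'$ a left word, each of length at most $r$. Unfolding their definitions expresses $w'^\top w$ as a contraction along a directed tree. Each inner node is a copy of $\Gamma$, with two incoming arcs for its first two arguments and two outgoing arcs for the last two. Each leaf is a source $u_b$ or a sink $v_a$, and each arc carries a power of $H$. If there are $k-1$ inner nodes, then there are $k$ sources, which we number $1,\ldots,k$.

A \emph{routing} $R$ is a choice of one of the two terms of~\eqref{gamma} at each inner node. Equivalently, it joins the incoming arcs at each inner node to the outgoing arcs. A routing splits the tree into $k$ paths. If the $i$-th path runs from its source $u_b$ to a sink $v_a$, give it the colour $c_i=(a,b)$. Two distinct paths meet at each inner node. These $k-1$ pairs of paths are the edges of a connected graph on $\{1,\ldots,k\}$, which is therefore a tree $E_R$.

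Since $P_\lambda P_\mu=0$ for $\lambda\ne\mu$ and $HP_\lambda=\lambda P_\lambda$, a single eigenvalue $x_i$ is attached to the whole $i$-th path. Hence
\begin{equation}\label{route}
w'^\top w=\sum_Rm^\nu_{c(R)}(F_R),\qquad F_R=\frac{\prod_ix_i^{d_i}}{\prod_{\{i,j\}\in E_R}(x_i+x_j)},
\end{equation}
where $d_i$ is the total power of $H$ on the $i$-th path. Neither $c(R)$ nor $F_R$ depends on $\nu$, and both $k$ and $\sum_id_i$ are at most $2r$. Also,
\begin{equation}\label{skewmom}
v_1^\top\cZ(u_1u_2^\top)v_2=m^\nu_{((1,1),(2,2))}\Bigl(\frac1{x_1+x_2}\Bigr).
\end{equation}
By Lemma~\ref{realize} with $d=2r$, it suffices to find a moment system $m$ that gives the value $0$ to every sum~\eqref{route} and the value $1$ to~\eqref{skewmom}.

\emph{Step 3: a formal moment system.}
The definition is modelled on Wick's formula for Gaussian moments. Put
\[
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad Q\bigl((a,b),(a',b')\bigr)=J_{aa'}J_{bb'}.
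\]
Let $m_c=0$ when $k$ is odd. For $k=2p$, an \emph{arrangement} $\pi$ is a list of ordered pairs $(i_1,j_1),\ldots,(i_p,j_p)$ that partition $\{1,\ldots,k\}$. Let $F_\pi(y_1,\ldots,y_p)$ be the restriction of $F\cdot\prod_l(x_{i_l}+x_{j_l})$ to the subspace $x_{i_l}=y_l$, $x_{j_l}=-y_l$. For a forest function, $F_\pi=0$ unless every pair of $\pi$ is an edge. In that case $F_\pi$ is a polynomial divided by factors $\pm y_l\pm y_{l'}$ with $l\ne l'$.

Let $\operatorname{CT}(F_\pi)$ be the constant term of the Laurent expansion of $F_\pi$ in the region $0<|y_1|<\cdots<|y_p|$. Define
\[
m_c(F)=\frac1{2^pp!}\sum_\pi\operatorname{CT}(F_\pi)\prod_{l=1}^pQ(c_{i_l},c_{j_l}).
\]
Rule~a is clear. To check rule~b, view $m_c(F)$ as a sum over perfect matchings of an average over the orderings and orientations of their pairs. For a product of forest functions in disjoint variables, only matchings that respect the two sets of variables contribute. The constant term then factors, and the orderings and orientations induced on the two sets are uniform and independent. So $m$ is a moment system. It gives~\eqref{skewmom} the value $J_{12}^2=1$.

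\emph{Step 4: the sums~\eqref{route} vanish for $m$.}
We may assume that $k$ is even. The sum then runs over the pairs $(R,\pi)$ for which all pairs of $\pi$ are edges of $E_R$. Switch $R$ at the node where the paths $i_1$ and $j_1$ meet, and call the new routing $\widetilde R$. These two paths exchange their final segments, and all other paths are unchanged. Thus the pairs of $\pi$ are edges of $E_{\widetilde R}$ and correspond to the same nodes as before. So $(R,\pi)\mapsto(\widetilde R,\pi)$ is an involution without fixed points.

The paths $i_1$ and $j_1$ exchange their sinks. Hence $Q(c_{i_1},c_{j_1})$ changes sign, while the other factors $Q$ are unchanged.

On the other hand, the expansion of $(F_R)_\pi$ contains no negative power of $y_1$, because $y_1$ is the smallest variable. Its constant term can therefore be computed after setting $y_1=0$. But then both switched paths carry the value $0$, so every arc of the tree carries the same value for $R$ and for $\widetilde R$. Consequently $\operatorname{CT}((F_R)_\pi)=\operatorname{CT}((F_{\widetilde R})_\pi)$, and the terms cancel in pairs.
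\eop

\subsection{Scaling}
We can now show that the exponent in Theorems~\ref{upper} and~\ref{lyap} cannot be lowered.

\begin{Theorem}\label{sharp}
For every integer $N\ge2$ there are an order $n$ and a bounded family $H_t\in\R^{n\times n}$ with
\[
1/\seps(H_t)=O(t^{2N+3}),\qquad\sepa(H_t)=O(t^{-4N-1}).
\]
Consequently, for every $\theta<2$ there are an order $n$ and uniquely solvable equations~\eqref{TS} of that order, with $B=I$ and $\|A-I\|_2\le1/2$, along which $\tau_1\to\infty$ and $\tau_2\ge\tau_1^\theta$.
\end{Theorem}
\textbf{Proof}.
Take $H$ from Lemma~\ref{words} with $r=2N$. Put $M=N+1$ and $\cU_0=\cU_0'=\{0\}$. Since $\cU_N\perp\cU'_N$, there is an orthonormal basis of $\R^n$ that contains bases of $\cU_k$ and of $\cU'_k$ for all $k\le N$. Give a basis vector $e$ the degree
\[
\deg e=\begin{cases}
M-k,& e\in\cU_k\setminus\cU_{k-1},\ 1\le k\le N,\\
k-M,& e\in\cU'_k\setminus\cU'_{k-1},\ 1\le k\le N,\\
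0,&\text{otherwise}.
\end{cases}
\]
We claim that
\begin{equation}\label{orth}
e\perp\cU_k\ \text{ if }k<M-\deg e,\qquad e\perp\cU'_k\ \text{ if }k<M+\deg e.
\end{equation}
Consider the first statement; the second is symmetric. If $\deg e\ge0$, then $k\le N$, and $\cU_k$ is spanned by basis vectors of degree at least $M-k>\deg e$. If $\deg e<0$, then $e\in\cU'_N$ and $k\le2N$, so Lemma~\ref{words} applies.

For $t\ge1$ define $De=t^{\deg e}e$ and $H_t=t^{-1}D^{-1}HD$. Then
\[
\mathcal{M}_{H_t}^{-1}(Y)=tD^{-1}\cZ(DYD)D^{-1}.
\]

We first show that $H_t$ is bounded. For basis vectors $e_1,e_2$, put $h_1=\deg e_1$ and $h_2=-\deg e_2$. Then $e_2^\top H_te_1=t^{h_1+h_2-1}e_2^\top He_1$. Suppose that $h_1+h_2>1$. If $h_1\ge h_2$, then $h_1\ge1$ and $He_1\in\cU_k$ with $k=M-h_1+1<M+h_2$. So the entry vanishes by~\eqref{orth}. If $h_2>h_1$, apply the same argument to $H^\top e_2$.

Next we estimate $\mathcal{M}_{H_t}^{-1}$ on symmetric matrices. For basis vectors $e_1,\ldots,e_4$, put $h_i=\deg e_i$ for $i=1,2$ and $h_i=-\deg e_i$ for $i=3,4$. Then
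\[
e_3^\top\mathcal{M}_{H_t}^{-1}(e_1e_2^\top+e_2e_1^\top)e_4=t^{1+h_1+h_2+h_3+h_4}\,\Gamma(e_1,e_2;e_3,e_4).
\]
Suppose that $h_1+h_2+h_3+h_4>2M$. Since each $h_i\le N$, at least three of the $h_i$ are positive. By the symmetries of $\Gamma$, and the symmetry between left and right words, we may assume that $h_4$ is the smallest. Then $e_1\in\cU_{M-h_1}$, $e_2\in\cU_{M-h_2}$ and $e_3\in\cU'_{M-h_3}$. Hence
\[
\cZ(e_1e_2^\top+e_2e_1^\top)e_3\in\cU_k,\qquad k=3M-h_1-h_2-h_3<M+h_4.
\]
By~\eqref{orth}, $\Gamma(e_1,e_2;e_3,e_4)=0$. It follows that $1/\seps(H_t)=O(t^{2M+1})=O(t^{2N+3})$.

Finally, $Du_b=t^Nu_b$ and $D^{-1}v_a=t^Nv_a$. By Lemma~\ref{words},
\[
v_1^\top\mathcal{M}_{H_t}^{-1}(u_1u_2^\top)v_2=t^{4N+1}.
\]
Since $4N+1>2N+3$, this growth must occur on the skew-symmetric matrices. Thus $\sepa(H_t)=O(t^{-4N-1})$.

For the last assertion, choose $N$ with $(4N+1)/(2N+3)>\theta$, apply Corollary~\ref{transfer}, and take $t$ large.
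\eop

\section{Conclusion}
The eigenvalue $-1$ of $AB^\top$ is the only obstruction to the unique solvability of the Stein equation~\eqref{St} obtained from a uniquely solvable $\top$-Stein equation. It is not the only source of ill-conditioning. With $\beta$ bounded, the reduction changes the norm of the inverse operator by a bounded factor precisely when $n\le4$. In general it can raise this norm to any power below $2$, and it never does worse than square it, up to a constant. For Lyapunov operators of bounded norm, the same statements compare the full separation with the separation on symmetric matrices.

The constant in Theorem~\ref{four} and the order $n$ in Theorem~\ref{sharp} are not explicit. We have not determined the best exponent for a given $n\ge5$, which lies between $7/6$ and $2$ and tends to $2$ as $n\to\infty$. Nor have we decided whether $\tau_2/\tau_1^2$ can stay bounded away from zero while $\tau_1\to\infty$ and $\beta$ remains bounded.

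\end{document}
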